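# Learning from Networked Data When the Test Object Has Neighbours

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the theory of networked data, a classifier is trained on the labelled edges of a graph and tested on two objects that have no labelled edges at all. In this setting one can have a fast rate, or leading constant one in front of the approximation error, but not both. We ask what changes when a test object arrives with $s$ labelled edges. A single edge removes the trade-off: if it is used to choose between the weighted empirical risk minimizer and one challenger, the fast rate holds with constant one for every distribution. For every data graph $G$ and every $s\ge1$, we then show that the minimax regret against $N$ hypotheses has order $m_s(G)^{-1/2}$ for fixed $N$, where
$$m_s(G)=\min_{S\subseteq V}\big\{e(G-S)+s(|S|+1)^2\big\}.$$
For regular graphs with $n$ vertices and $m$ edges we also determine the dependence on $N$. The first edge lowers the regret from $\sqrt{\log N/n}$ to $\log N/n+\sqrt{\log N/m}$, and the order then stays the same up to $s=\min(n,N^{1/3})$.

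## 1 Introduction

*"A man is known by the company he keeps,"* runs the moral of one of Aesop's fables. Practical link prediction depends on this: when a prediction is needed for a new user, that user has usually accepted or declined a contact already. Risk bounds for networked data do not use such information. Their training objects are linked by a data graph $G$, but their test objects are isolated.

Two kinds of guarantee are known for empirical risk minimization (ERM) with edge weights given by a fractional matching $\mathbf w$. Wang, Guo and Ramon (2017) compete with the best hypothesis at the slow rate $\|\mathbf w\|_1^{-1/2}$. Wang, Wang, Liu and Pu (2018) obtain a faster rate. For a fixed finite class $R$ and fixed confidence, their bound for the weighted minimizer $r_{\mathbf w}$ is
$$L(r_{\mathbf w})-L^*\le 2\Big(\min_{r\in R}L(r)-L^*\Big)+O\Big(\frac{1+\|\mathbf w\|_2}{\|\mathbf w\|_1}\Big),\tag{1}$$
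where $L^*$ is the Bayes risk. As they point out, (1) is an improvement only when the approximation error is small. The factor 2 can be brought close to 1, but no learner attains the factor 1 at this rate in general (Theorem 3(a)).

We show that this obstruction disappears once a test object has $s\ge1$ labelled edges to fresh objects. We call these *warm edges*. Our contributions are as follows.

- With one warm edge, (1) holds with the factor 1, with high probability, for every graph, fractional matching and distribution (Theorem 1).
- We determine the minimax regret for every graph and every $s\ge1$, up to a constant for fixed $N$ and up to a factor $O(\sqrt{\log N})$ in general (Theorem 2).
- The remainder in (1), minimized over $\mathbf w$, is the order of the minimax regret with one warm edge on every graph (Corollary 2). This gives an operational meaning to the weight optimization program of Wang et al. (2018).
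- On regular graphs, our bounds for moderate $s$ also match in $N$ (Corollary 3).

**Table 1.** Guarantees for a fixed finite class.

| Source | Warm edges | Leading constant | Remainder | Complete graph |
|---|---|---|---|---|
| Wang, Guo and Ramon (2017) | 0 | 1 | $\lVert\mathbf w\rVert_1^{-1/2}$ | $n^{-1/2}$ |
| Wang et al. (2018) | 0 | 2 | $(1+\lVert\mathbf w\rVert_2)/\lVert\mathbf w\rVert_1$ | $n^{-1}$ |
| Theorem 1 | 1 | **1** | $(1+\lVert\mathbf w\rVert_2)/\lVert\mathbf w\rVert_1$ | $n^{-1}$ |
| Theorem 2 | $s\ge1$ | **1** | $m_s(G)^{-1/2}$, **optimal** | $(n^2+s)^{-1/2}$ |

## 2 Intuitions

We first describe the closest work. Clémençon, Lugosi and Vayatis (2008) and Papa, Bellet and Clémençon (2016) obtain fast rates on complete graphs by bounding a vertex-level variance by the excess risk over the Bayes rule. Inequality (1) extends this argument to general graphs, and the comparison with the Bayes rule is the source of its factor 2.

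In other models, a small additional resource is known to give fast rates. Bousquet and Zhivotovskiy (2021) use abstention on i.i.d. data. Bhaskara et al. (2023) obtain constant online regret when the learner may ask which of two actions is better in the current round. Di Gregorio et al. (2026) treat a limited number of noisy probes. A warm edge acts as a noisy probe that the network itself supplies. These works do not address training examples that share objects, or the dependence on a data graph.

We borrow several techniques. The two-stage selection in Section 4 follows the star algorithm of Audibert (2007) and the midpoint variant of Mendelson (2019). Section 5 uses mixability (Vovk 1998), progressive mixtures (see Catoni 2004) and a Prod-type update (Cesa-Bianchi, Mansour and Stoltz 2007). It also uses leave-one-out stability of exponential weights, which Høgsgaard, Rebeschini and Wegel (2026) exploit for i.i.d. aggregation.

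Three observations explain the results.

**Vertex variance.** Let $\mu_r(x)$ be the error rate of hypothesis $r$ on edges at an object $x$, and let $D=\mathbb E(\mu_r(X)-\mu_{r'}(X))^2$. On a regular graph, the empirical risk difference between $r$ and $r'$ has error of order $\sqrt{D/n}+1/\sqrt m$. The slow term matters only when the comparison varies from object to object.

**Duels.** In that case a warm edge is informative. Letting it choose between $r$ and $r'$ beats their average risk by $D/2$. Since $\sqrt{D/n}\le D/2+1/(2n)$, this gain pays for the slow term.

**Hubs.** Suppose that $k$ vertices cover most edges. Individual effects of size $a$ at these vertices can conceal a risk difference of $a/\sqrt k$, however many edges they have. With $s$ warm edges a learner gains about $a^2\sqrt s$ from such effects. The two quantities balance at $1/(k\sqrt s)$, which explains the second term of $m_s(G)$.

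## 3 Preliminaries

### 3.1 Problem Statement

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m\ge1$ edges. We write $e(G-S)$ for the number of edges left after deleting the vertex set $S$. The vertices carry i.i.d. features $X_i\in\mathcal X$. Given the features, the labels $Y_{ij}\in\{-1,1\}$ are independent, and the law of $Y_{ij}$ is a fixed function of $(X_i,X_j)$. Nothing is assumed about the noise or about the Bayes rule.

A hypothesis $r:\mathcal X^2\to\{-1,1\}$ has loss $\ell_{ij}(r)=\mathbf 1[r(X_i,X_j)\ne Y_{ij}]$ and risk $L(r)=\mathbb E\,\ell_{ij}(r)$. As in Wang et al. (2018), the problem is *symmetric*: reversing an edge does not change its loss. This covers link prediction, where labels and hypotheses are symmetric, and ranking, where both are antisymmetric. Thus
$$\mu_r(x)=\mathbb E[\ell_{ij}(r)\mid X_i=x]=\mathbb E[\ell_{ij}(r)\mid X_j=x].$$
Unless stated otherwise, $R$ has $N\ge2$ elements, $r^\circ$ minimizes $L$ over $R$, and $L^\circ=L(r^\circ)$.

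**Definition 1 (warm edges).** A test example consists of two fresh objects $X,X'$ and their unseen label $Y$. Each test object is joined by $s$ labelled edges to $s$ further fresh objects of its own. A predictor $g$ sees all these features and the $2s$ labels, and outputs $\hat Y$, possibly at random. Its risk $L(g)$ is the probability that $\hat Y\ne Y$, given the training set.

**Definition 2 (minimax regret).**
$$\mathfrak M_s(G,N)=\sup_{\mathcal X,\ |R|\le N}\ \inf_{\text{learners}}\ \sup_{\text{distributions}}\big(\mathbb E L(g)-L^\circ\big).$$

The case $s=0$ is the usual setting, and the benchmark $L^\circ$ is the same for every $s$. Our algorithms use only the warm edges at $X$. Our lower bounds allow the use of all $2s$ edges and are proved with link prediction instances.

### 3.2 Weighted ERM and Notation

A *fractional matching* is a nonzero vector $\mathbf w\in[0,\infty)^E$ with $\sum_{e\ni i}w_e\le1$ at every vertex $i$. Weighted ERM returns a minimizer $r_{\mathbf w}$ of
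$$L_{\mathbf w}(r)=\frac1{\|\mathbf w\|_1}\sum_e w_e\ell_e(r).$$

We regard $\ell_e$, $\mu(x)$ and $L$ as vectors indexed by $R$. For a distribution $p$ on $R$, the mean and variance of a vector $f$ are $\langle p,f\rangle$ and $\operatorname{Var}_pf$. The letters $c,C$ denote positive universal constants. The classical inequalities (I1)–(I6) are stated in Appendix C.

## 4 Universal Risk Bounds with One Warm Edge

### 4.1 Duels

The *duel* of $r$ and $r'$ evaluates both on one warm edge at $X$. It predicts with the one that has the smaller loss there, and tosses a fair coin in case of a tie.

To select the contestants, we estimate vertex-level disagreement from pairs of adjacent training edges. With $f_e=\ell_e(r)-\ell_e(r')$, put
$$T(r,r')=\sum_i\ \sum_{\substack{e,e'\ni i\\ e\ne e'}}w_ew_{e'}f_ef_{e'},\qquad \hat\Delta(r,r')=\frac{T(r,r')}{2\|\mathbf w\|_1},$$
where the inner sum is over ordered pairs.

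> **Algorithm 1.**
> 1. Compute $r_{\mathbf w}$.
> 2. Compute a challenger $\tilde r\in R$ minimizing $L_{\mathbf w}(r)-\frac12\hat\Delta(r,r_{\mathbf w})$.
> 3. Return the duel $g_{\mathbf w}$ of $r_{\mathbf w}$ and $\tilde r$.

### 4.2 Risk Bounds

**Theorem 1 (leading constant one).** Let $\delta\in(0,1)$ and $t=\log(2N/\delta)$. For every graph, fractional matching and distribution, with probability at least $1-\delta$,
$$L(g_{\mathbf w})\le\min_{r\in R}L(r)+C\,\frac{t+\sqrt t\,\|\mathbf w\|_2}{\|\mathbf w\|_1}.\tag{2}$$

**Remark.** Wang et al. (2018) assume $\log N_\infty(R,\epsilon)\le K\epsilon^{-\beta}$ for $\{0,1\}$-valued hypotheses. Distinct such functions are at sup-distance 1, so this means that $R$ is finite with $\log N\le K$. Theorem 1 therefore covers all those classes. Corollary 1 below treats infinite VC classes.

The proof rests on two lemmas. Write $D(r,r')=\mathbb E(\mu_r(X)-\mu_{r'}(X))^2$.

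**Lemma 1 (risk of a duel).** The duel of $r$ and $r'$ has risk $\frac12\big(L(r)+L(r')-D(r,r')\big)$.

*Proof.* Given $X=x$, the duel picks $r$ with probability $\frac12-\frac12(\mu_r(x)-\mu_{r'}(x))$, independently of $(X',Y)$. Its conditional risk is therefore $\frac12(\mu_r(x)+\mu_{r'}(x))-\frac12(\mu_r(x)-\mu_{r'}(x))^2$. ∎

Two edges at a vertex $i$ are independent given $X_i$. Hence
$$\mathbb E\,T(r,r')=D(r,r')\sum_i\sum_{\substack{e,e'\ni i\\e\ne e'}}w_ew_{e'}\le2\|\mathbf w\|_1D(r,r').\tag{3}$$

**Lemma 2 (Bernstein inequality).** Fix $r,r'$. Let $F=\sum_ew_ef_e$, $T=T(r,r')$ and $v=\mathbb ET+2\|\mathbf w\|_2^2$. For all $q\ge2$,
$$\|F-\mathbb EF\|_{L_q}+\|T-\mathbb ET\|_{L_q}\le C(\sqrt{qv}+q).$$

General moment bounds for $U$-statistics (Giné, Latała and Zinn 2000) also contain terms in $q^{3/2}$ and $q^2$. The fractional matching constraint lets us avoid them. The proof is in Appendix A.1.

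*Proof of Theorem 1.* Let $\Delta=\mathbb E\hat\Delta$. By (3), $\Delta\le D$, and $\sqrt\Delta$ is a pseudometric. Apply Lemma 2 with $q=2t$, Markov's inequality and a union bound over pairs. Then use the AM–GM inequality on the term $\sqrt{t\,\mathbb ET}$. With probability at least $1-2N^2e^{-2t}\ge1-\delta$, all pairs satisfy
$$|(L_{\mathbf w}-L)(r)-(L_{\mathbf w}-L)(r')|\le\tfrac17\Delta(r,r')+\varepsilon,$$
$$|\hat\Delta(r,r')-\Delta(r,r')|\le\tfrac17\Delta(r,r')+\varepsilon,$$
where $\varepsilon=C(t+\sqrt t\|\mathbf w\|_2)/\|\mathbf w\|_1$. We work on this event.

Put $A=\Delta(r_{\mathbf w},r^\circ)$ and $B=\Delta(r_{\mathbf w},\tilde r)$. Since $r_{\mathbf w}$ minimizes $L_{\mathbf w}$,
$$L(r_{\mathbf w})-L^\circ\le\tfrac17A+\varepsilon.$$
By the choice of $\tilde r$,
$$L_{\mathbf w}(\tilde r)-L_{\mathbf w}(r^\circ)\le\tfrac12\hat\Delta(\tilde r,r_{\mathbf w})-\tfrac12\hat\Delta(r^\circ,r_{\mathbf w})\le\tfrac47B-\tfrac37A+\varepsilon.$$
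As $\Delta(\tilde r,r^\circ)\le2A+2B$, it follows that
$$L(\tilde r)-L^\circ\le\tfrac67B-\tfrac17A+2\varepsilon.$$
Lemma 1 and $D(r_{\mathbf w},\tilde r)\ge B$ now give $2(L(g_{\mathbf w})-L^\circ)\le\frac67B+3\varepsilon-B\le3\varepsilon$. ∎

**Corollary 1 (VC classes).** Let $R$ have VC dimension $d\ge1$ and satisfy the usual measurability conditions. Then a duel achieves (2), with $\inf$ in place of $\min$ and $t=d\log(e+\|\mathbf w\|_1/d)+\log(2/\delta)$.

*Proof.* We may assume $\|\mathbf w\|_1\ge8d$, since otherwise the bound is trivial. Set aside $k=\lfloor\|\mathbf w\|_1/4\rfloor$ disjoint pairs of vertices, which is possible because $n\ge2\|\mathbf w\|_1$. Deleting them removes at most half of the total weight.

Keep one representative for each pattern of predictions on these $k$ i.i.d. pairs. There are at most $(ek/d)^d$ representatives. By the $\epsilon$-net theorem (Blumer et al. 1989), with probability $1-\delta/2$ every hypothesis differs from its representative on a set of measure at most $Ct/k$. Apply Theorem 1 to the representatives on the remaining graph, whose data are independent of the pairs set aside. ∎

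## 5 The Minimax Regret of a Data Graph

**Theorem 2 (all graphs and all $s$).** For every $G$, $s\ge1$ and $N\ge2$,
$$c\min\Big\{1,\sqrt{\frac{\log N}{m_s(G)}}\Big\}\le\mathfrak M_s(G,N)\le\frac{C\log N}{\sqrt{m_s(G)}}.$$

Neither power of $\log N$ can be improved for all graphs. By Corollary 3, at $s=1$ the left side is attained by matchings and the right side by complete graphs. We prove the upper bound here and the lower bound in Appendix B.2. We abbreviate $m_s=m_s(G)$.

### 5.1 Using Many Warm Edges

Let $z_1,\dots,z_s\in[0,1]^R$ be the loss vectors of the warm edges at $X$. Starting from a distribution $p_0=p$ on $R$, define
$$p_k(r)=p_{k-1}(r)\big(1+\lambda(\langle p_{k-1},z_k\rangle-z_k(r))\big),\qquad\lambda=\frac1{2\sqrt s}.\tag{4}$$
Each $p_k$ is a distribution. The predictor $g_p$ draws a hypothesis from $p_s$ and follows it. Given $X=x$, its risk is $\mathbb E\langle p_s,\mu(x)\rangle$.

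For a fixed vector $\mu$, let
$$\Phi(p,\eta)=-\frac1\eta\log\langle p,e^{-\eta\mu}\rangle=\min_q\Big\{\langle q,\mu\rangle+\frac{\mathrm{KL}(q\|p)}\eta\Big\},\qquad\Phi(p,0)=\langle p,\mu\rangle.$$

**Lemma 3 (warm edges give mixability).** Let $z_1,\dots,z_s$ be i.i.d. with mean $\mu$.

(a) $\mathbb E\langle p_s,\mu\rangle\le\Phi(p,\sqrt s/4)$.

(b) For all $0<\eta\le\sqrt s/16$ and all distributions $q$ on $R$,
$$\eta\,\mathbb E\langle p_s,\mu\rangle\le\eta\langle q,\mu\rangle+\frac12\mathrm{KL}(q\|p)-\frac{\min(1,\eta)}{400}\operatorname{Var}_p\mu.$$

Part (a) has no additive sampling error. In particular, the update never does worse in expectation than its starting point. This is what permits a regret far below $1/\sqrt s$.

### 5.2 An Optimal Learner

We learn the starting distribution from a suitable subgraph.

**Lemma 4 (hubs and leaves).** Suppose that $m_s\ge8s$. Then there are a number $M\ge m_s/6$ and a bipartite subgraph of $G$, between ordered *hubs* $1,\dots,k$ and a set of *leaves*, with the following properties. Let $d_i\ge1$ be the degree of hub $i$, and let $n_{ij}$ be the number of hubs before $i$ that are adjacent to leaf $j$. Then
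$$\frac M4\le\sum_id_i\le M,\qquad d_i\le5\sqrt{sM},$$
and every edge $ij$ of the subgraph satisfies $n_{ij}\le\min\{\sqrt{2M},\,2M/d_i\}$.

> **Algorithm 2.**
> 1. If $m_s<8s$, return $g_p$ with $p$ uniform.
> 2. Otherwise take the subgraph of Lemma 4. Set $\tau=10^{-4}/\sqrt M$ and $\Lambda_i=\sum_j\ell_{ij}$, summed over the leaves of hub $i$.
> 3. Let $\rho_i(r)\propto\exp\big(-\tau\sum_{l<i}\Lambda_l(r)\big)$.
> 4. Draw $I$ with $P[I=i]\propto d_i$ and return $g_{\rho_I}$.

The feature $X_i$ of hub $i$ is independent of $\rho_i$, but the features of its leaves are not. The next lemma bounds the resulting bias. Put $\mathcal V_i=\mathbb E\operatorname{Var}_{\rho_i}\mu(X_i)$.

**Lemma 5 (reusing a leaf).** For every leaf $j$ of hub $i$,
$$\big|\mathbb E\langle\rho_i,\mu(X_j)-L\rangle\big|\le\tau\,(12\,n_{ij}\mathcal V_i+\log N).$$

Lemmas 3–5 are proved in Appendix A.2.

*Proof of the upper bound in Theorem 2.* If $m_s<8s$, then Lemma 3(a) bounds the regret by $4\log N/\sqrt s$, which suffices.

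Otherwise put
$$\eta_i=\tau d_i\le\sqrt s/16,\qquad K_i=\mathrm{KL}(\rho_{i+1}\|\rho_i),\qquad\xi_i=\Lambda_i-d_i\mu(X_i).$$
Since $\rho_{i+1}\propto\rho_ie^{-\tau\Lambda_i}$,
$$\Gamma_i:=-\log\langle\rho_i,e^{-\tau\Lambda_i}\rangle=\eta_i\langle\rho_{i+1},\mu(X_i)\rangle+K_i+\tau\langle\rho_{i+1},\xi_i\rangle.$$
Pinsker's inequality gives
$$\tau|\langle\rho_{i+1}-\rho_i,\xi_i\rangle|\le\tau\sqrt{2K_i}\,\|\xi_i\|_\infty\le\tfrac12K_i+\tau^2\|\xi_i\|_\infty^2.$$
For each realization of the training set, apply Lemma 3(b) with $p=\rho_i$, $q=\rho_{i+1}$, $\mu=\mu(X_i)$ and $\eta=\eta_i$. Because $X_i$ is independent of $\rho_i$, taking expectations yields
$$\mathbb E\Gamma_i\ge\eta_i\,\mathbb EL(g_{\rho_i})+\frac{\min(1,\eta_i)}{400}\mathcal V_i+\tau\,\mathbb E\langle\rho_i,\xi_i\rangle-\tau^2\,\mathbb E\|\xi_i\|_\infty^2.\tag{5}$$

We bound the last two terms. Conditioning on $X_i$ and using (I3), we get $\mathbb E\|\xi_i\|_\infty^2\le2d_i\log N$. Integrating out $X_i$ and the labels at hub $i$ gives
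$$\mathbb E\langle\rho_i,\xi_i\rangle=\sum_j\mathbb E\langle\rho_i,\mu(X_j)-L\rangle.$$
By Lemma 4, $\tau^2d_in_{ij}\le2\cdot10^{-4}\min(1,\eta_i)$. Lemma 5 therefore gives
$$\tau\,|\mathbb E\langle\rho_i,\xi_i\rangle|\le\frac{\min(1,\eta_i)}{400}\mathcal V_i+\tau^2d_i\log N.$$
The variance terms in (5) cancel, and we are left with
$$\mathbb E\Gamma_i\ge\eta_i\,\mathbb EL(g_{\rho_i})-3\tau^2d_i\log N.$$

On the other hand, the $\Gamma_i$ telescope:
$$\sum_i\Gamma_i=-\log\frac1N\sum_re^{-\tau\sum_i\Lambda_i(r)}\le\tau\sum_i\Lambda_i(r^\circ)+\log N.$$
Hence
$$\sum_i\eta_i\big(\mathbb EL(g_{\rho_i})-L^\circ\big)\le(1+3\tau^2M)\log N\le2\log N.$$
Dividing by $\sum_i\eta_i\ge\tau M/4\ge c\sqrt{m_s}$ completes the proof. ∎

## 6 Discussion

### 6.1 Weighting Vector Optimization

For $\beta=0$ and $\delta=1/e$, the weight optimization program of Wang et al. (2018) has the value
$$\Psi(G)=\min_{\mathbf w}\frac{1+\|\mathbf w\|_2}{\|\mathbf w\|_1}.$$
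It was introduced to minimize an upper bound. With one warm edge it is also a lower bound for all learners.

**Corollary 2.** For every graph, $\mathfrak M_1(G,2)\asymp\Psi(G)\asymp m_1(G)^{-1/2}$, with universal constants.

*Proof.* Algorithm 1 does not depend on $\delta$, so (2) can be integrated. Together with Theorem 2, this gives $c\,m_1^{-1/2}\le\mathfrak M_1(G,2)\le C\Psi(G)$.

If $m_1\ge8$, the proof of Lemma 4 provides a subgraph with $M\ge m_1/6$ edges and maximum degree at most $5\sqrt M$. Giving its edges weight $1/(5\sqrt M)$ shows that $\Psi(G)\le6/\sqrt M$. If $m_1<8$, a single edge shows that $\Psi(G)\le2$. ∎

### 6.2 Complete and Regular Graphs

Two further lower bounds depend only on the number of vertices. The first is of a standard type. Both are proved in Appendix B.3.

**Theorem 3.** Let $G$ have $n$ vertices.

(a) $\mathfrak M_0(G,N)\ge c\min\{1,\sqrt{\log N/n}\}$.

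(b) If $N\ge4(s+1)^2$, then
$$\mathfrak M_s(G,N)\ge\frac14\min\Big\{1,\ \frac1{n+2s}\log\frac N{4(s+1)^2}\Big\}.$$

**Corollary 3 (regular graphs).** Let $G$ be regular, $2\le N\le e^n$ and $1\le s\le\min(n,N^{1/3})$. Then, with universal constants,
$$\mathfrak M_0(G,N)\asymp\sqrt{\frac{\log N}n},\qquad\mathfrak M_s(G,N)\asymp\frac{\log N}n+\sqrt{\frac{\log N}m}.$$

*Proof.* Equal weights give $\|\mathbf w\|_1=n/2$ and $\|\mathbf w\|_2/\|\mathbf w\|_1=1/\sqrt m$. The upper bounds follow from Theorem 1 for $s\ge1$, and from ERM and Lemma 2 with $v\le2n$ for $s=0$. Theorem 3(a) is the lower bound for $s=0$.

For $s\ge1$ we have $m_s\le m+s\le3m$, so Theorem 2 gives the term $\sqrt{\log N/m}$. If $N\ge2^{24}$, then $N/(4(s+1)^2)\ge N^{1/6}$, and Theorem 3(b) gives the term $\log N/n$. For smaller $N$ that term is at most $C/\sqrt m$. ∎

### 6.3 Graphs with Hubs

Additional warm edges help much sooner when a few vertices cover most of the graph.

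**Example.** Let $G$ consist of $k$ disjoint stars of equal size, with $m\ge k^2$ edges in total. Deleting at most $k/2$ vertices leaves at least $m/2$ edges, and deleting the $k$ centres leaves none. Thus $m_s\asymp\min(sk^2,\,m+s)$. For fixed $N$, the minimax regret has order
$$\frac1{k\sqrt s}\quad\text{for }1\le s\le\frac m{k^2},\qquad\frac1{\sqrt m}\quad\text{for }\frac m{k^2}\le s\le m,\qquad\frac1{\sqrt s}\quad\text{for }s\ge m.$$

## 7 Conclusion

The choice between a fast rate and leading constant one arises from testing on isolated objects. One labelled edge at a test object gives both. With $s$ such edges, the minimax regret on any data graph is governed by $m_s(G)$. Two questions remain open: the exact dependence on $N$ for irregular graphs, and the optimal rates when warm edges lead to training vertices instead of fresh ones.

# Appendix

Section A proves the lemmas used in the upper bounds. Section B proves the lower bounds. Section C states the classical inequalities that we use.

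## A Technical Proofs

### A.1 Proof Omitted in Section 4

*Proof of Lemma 2.* Generate each label from its two features and an independent uniform variable. The sample is then a function of a vector $\omega$ of independent coordinates, one for each vertex and one for each edge.

Let $F_i=\sum_{e\ni i}w_ef_e$. Let $F_i'$ be the same sum with $X_i$ resampled, and let $\mathbb E'$ denote expectation over the resampled value. Define
$$Z^2=\sum_iF_i^2=T+2\sum_ew_e^2f_e^2,\qquad\tilde Z^2=\sum_i\mathbb E'F_i'^2.$$
Then $\mathbb E\tilde Z^2=\mathbb EZ^2\le v$.

*Concentration of $Z$ and $\tilde Z$.* Each has the form $\|a\|_2$, with $a_i=|F_i|$ or $a_i=(\mathbb E'F_i'^2)^{1/2}$. Given $\omega$ and $\omega'$, call an edge *affected* if they differ at its own coordinate or at one of its endpoints. In both cases
$$|a_i(\omega)-a_i(\omega')|\le2\sum_{e\ni i,\ e\text{ affected}}w_e.$$
Choose a unit vector $\alpha\ge0$ with $\|a(\omega)\|_2=\sum_i\alpha_ia_i(\omega)$. Then
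$$\|a(\omega)\|_2-\|a(\omega')\|_2\le\sum_{e\text{ affected}}c_e,\qquad c_{ij}=2w_{ij}(\alpha_i+\alpha_j).$$
So the condition of (I1) holds with weight $c_e$ on edge coordinates and $c_i=\sum_{e\ni i}c_e$ on vertex coordinates.

The symmetric nonnegative matrix $W=(w_{ij})$ has row sums at most 1, and hence operator norm at most 1. Since $c_i\le2\alpha_i+2(W\alpha)_i$, we get $\sum_ic_i^2\le16$ and $\sum_ec_e^2\le\frac12\sum_ic_i^2\le8$. By (I1),
$$\|Z-\mathbb EZ\|_{L_q}+\|\tilde Z-\mathbb E\tilde Z\|_{L_q}\le C\sqrt q.\tag{6}$$

*The sum $F$.* Resampling $X_i$ changes $F$ by $F_i'-F_i$. Resampling the coordinate of $e$ changes it by at most $2w_e$. The variance proxy in (I2) is thus at most $2Z^2+2\tilde Z^2+2v$. By (I2) and (6), $\|F-\mathbb EF\|_{L_q}\le C\sqrt q(\sqrt v+\sqrt q)$.

*The sum $T$.* With $\zeta=Z-\mathbb EZ$, we have $Z^2-\mathbb EZ^2=2\zeta\,\mathbb EZ+\zeta^2-\mathbb E\zeta^2$. By (6), this has $L_q$ norm at most $C(\sqrt{qv}+q)$. Finally, the variance proxy of $\sum_ew_e^2f_e^2$ is at most
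$$\sum_i\Big(\sum_{e\ni i}w_e^2\Big)^2+\sum_ew_e^4\le3\|\mathbf w\|_2^2.$$
By (I2), its centred $L_q$ norm is at most $C\sqrt{qv}$. ∎

### A.2 Proofs Omitted in Section 5

*Proof of Lemma 3.* Let $\psi(u)=\log\langle p,e^{-u\mu}\rangle$, $q_u\propto pe^{-u\mu}$ and $\varphi(u)=\langle p-q_u,\mu\rangle$. Then
$$\varphi(0)=0,\qquad\varphi'(u)=\psi''(u)=\operatorname{Var}_{q_u}\mu,\qquad\Phi(p,\eta)=\langle p,\mu\rangle-\frac1\eta\int_0^\eta\varphi(u)\,du.$$

(a) Let $p'$ result from one update (4) with loss vector $z$, and let $0<\eta\le1/\lambda$. Then
$$\Phi(p',\eta)=\Phi(p,\eta)-\frac1\eta\log\big(1+\lambda\langle p-q_\eta,z\rangle\big).$$
By Pinsker's inequality,
$$4\langle p-q_\eta,z\rangle^2\le\mathrm{KL}(p\|q_\eta)+\mathrm{KL}(q_\eta\|p)=\eta\,\varphi(\eta).$$
Since $-\log(1+x)\le-x+x^2$ for $x\ge-\frac12$, we obtain
$$\mathbb E\Phi(p',\eta)\le\Phi(p,\eta)-\frac{3\lambda}4\cdot\frac{\varphi(\eta)}\eta.$$

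Now let $\eta'=\eta+\lambda/2$. As $\varphi$ is nonnegative and nondecreasing,
$$\Phi(p,\eta)-\Phi(p,\eta')\le\frac1{\eta'}\int_\eta^{\eta'}\varphi(u)\,du\le\frac\lambda2\cdot\frac{\varphi(\eta')}{\eta'}\le\frac{\lambda e^{\lambda/2}}2\cdot\frac{\varphi(\eta)}\eta.$$
The last step uses $\varphi(\eta)/\eta=\int_0^1\varphi'(t\eta)\,dt$ and (I4). Because $e^{1/4}/2<3/4$, we conclude that
$$\mathbb E\Phi(p',\eta)\le\Phi(p,\eta+\lambda/2).$$
This extends to $\eta=0$ by continuity. Applying it to the $s$ updates in reverse order gives $\mathbb E\Phi(p_s,0)\le\Phi(p,s\lambda/2)$, which is (a).

(b) Let $\theta=\max(2\eta,\frac18)$, so that $2\theta\le\sqrt s/4$. By (I4),
$$\psi(2\theta)-2\psi(\theta)=\int_0^\theta\!\!\int_0^\theta\psi''(u+u')\,du\,du'\ge\frac{e^{-1/4}}{64}\operatorname{Var}_p\mu\ge\frac{\operatorname{Var}_p\mu}{100}.$$
Since $\Phi(p,\cdot)$ is nonincreasing, part (a) gives
$$\mathbb E\langle p_s,\mu\rangle\le\Phi(p,2\theta)=\Phi(p,\theta)-\frac{\psi(2\theta)-2\psi(\theta)}{2\theta}\le\langle q,\mu\rangle+\frac{\mathrm{KL}(q\|p)}\theta-\frac{\operatorname{Var}_p\mu}{200\,\theta}.$$
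Multiply by $\eta$ and use $\frac12\min(1,\eta)\le\eta/\theta\le\frac12$. ∎

*Proof of Lemma 4.* Let $b=\lceil\sqrt{sm_s}\rceil$. Let $H$ be an edge-maximal spanning subgraph of $G$ with maximum degree at most $b$. Let $M$ be its number of edges and $S$ its set of vertices of degree $b$.

By maximality, $H$ contains every edge of $G-S$. If $e(G-S)\ge m_s/2$, then $M\ge m_s/2$. Otherwise $s(|S|+1)^2\ge m_s/2\ge4s$. In that case $|S|\ge\frac12\sqrt{m_s/(2s)}$, and so $M\ge|S|b/2\ge m_s/6$. In both cases $b\le2\sqrt{sm_s}\le5\sqrt{sM}$.

Order the vertices by decreasing degree in $H$, and declare each a hub or a leaf by a fair coin. Keep the edges of $H$ whose earlier endpoint is a hub and whose later endpoint is a leaf. Some outcome keeps at least $M/4$ edges. Fix it and discard isolated vertices.

Suppose hub $i$ has position $a$ in the order and degree $D$ in $H$. Then $aD\le2M$ and $d_i\le D$. Each of its leaves $j$ has degree at most $D$ in $H$, so $n_{ij}\le\min(a,D)$. The stated bounds follow. ∎

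*Proof of Lemma 5.* Write $\nu=n_{ij}$ and $h=\mu(X_j)-L$. Let $B=\sum_l\ell_{lj}$, summed over the $\nu$ hubs before $i$ that are adjacent to $j$. By Lemma 4, $0\le\tau B\le1$.

Let $\pi$ be defined like $\rho_i$, but without the edges at $j$. Put $\pi_t\propto\pi e^{-t\tau B}$, so that $\pi_0=\pi$ and $\pi_1=\rho_i$. Since $\pi$ is independent of $X_j$, we have $\mathbb E\langle\pi,h\rangle=0$. Differentiating in $t$ gives
$$\mathbb E\langle\rho_i,h\rangle=-\tau\int_0^1\mathbb E\operatorname{Cov}_{\pi_t}(h,B)\,dt.$$

For each pair $r,r'$, the variable $h(r)-h(r')$ is the centred version of $\mu_r(X_j)-\mu_{r'}(X_j)$. Also, $\pi$ is independent of $X_i$. Together with (I4), these facts give
$$\mathbb E\operatorname{Var}_\pi h\le\mathbb E\operatorname{Var}_\pi\mu(X_j)=\mathbb E\operatorname{Var}_\pi\mu(X_i)\le e\,\mathcal V_i.$$
By (I4) again, $\mathbb E\operatorname{Var}_{\pi_t}h$ and $\mathbb E\operatorname{Var}_{\pi_t}\mu(X_j)$ are at most $e^2\mathcal V_i$.

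Write $B=\nu\mu(X_j)+\zeta$. Conditioning on $X_j$ and using (I3), we have $\mathbb E\|\zeta\|_\infty^2\le2\nu\log N$. By the Cauchy–Schwarz and AM–GM inequalities,
$$\mathbb E|\operatorname{Cov}_{\pi_t}(h,B)|\le e^2\nu\mathcal V_i+\sqrt{2e^2\nu\mathcal V_i\log N}\le12\,\nu\mathcal V_i+\log N.\qquad∎$$

## B Lower Bounds

Each proof draws the distribution from a prior and exhibits a hypothesis $r\in R$ that depends on the draw. The average regret of any learner is then at least
$$\tfrac12\big(\mathbb E[r(X,X')Y]-\mathbb E[\hat YY]\big).\tag{7}$$

### B.1 Hidden Variables

We may give each object a visible part $O$ and a hidden part $U$. Labels may depend on both, while the learner and the hypotheses see only $O$. The reduction uses a random table, in the spirit of Ben-David and Urner (2014).

Write $U=\phi(O,\zeta)$ with $\zeta$ uniform on $[0,1]$ and independent of $O$. Take the feature to be $X=(O,\chi)$, with $\chi$ independent and uniform on $(0,1]$. As part of the prior, draw i.i.d. uniform variables $\zeta_1,\dots,\zeta_J$, and set $U=\phi(O,\zeta_{\lceil J\chi\rceil})$. Each table defines an instance of the problem in Section 3.

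The experiment involves finitely many objects, and their table indices are distinct with probability tending to 1 as $J\to\infty$. Averaged over the table, the experiment therefore converges in total variation to the hidden-variable experiment, with the $\chi$'s as independent noise. Any lower bound on (7) in the hidden-variable model is thus a lower bound on $\mathfrak M_s$.

### B.2 The Lower Bound in Theorem 2

*Parameters.* Let $S$ attain the minimum in $m_s$. Put
$$k=|S|+1,\qquad b=\lfloor\log_2N\rfloor,\qquad q=\min(k,\lfloor\sqrt b\rfloor),\qquad Q=\lfloor b/q^2\rfloor,$$
$$\epsilon=10^{-4}\min\{1,\sqrt{b/m_s}\},\qquad a=20\,\epsilon\sqrt{k/q}.$$
Then $b/2\le q^2Q\le b$ and $sk^2\le m_s$. Moreover $a\le0.003$. This is clear if $q=k$. Otherwise $q\ge\sqrt b/2$, and so $\epsilon^2k/q\le2\cdot10^{-8}$.

*Construction.* The visible part of an object is a uniform pair $(\gamma,z)\in[q]\times\mathbb Z_Q$, and we call $\gamma$ its colour. The *cell* of two objects is $(\{\gamma,\gamma'\},z+z')$. There are at most $b$ cells. Let $R$ consist of all sign functions of the cell, and draw $\theta\in R$ uniformly.

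For each cell $\kappa$, every object has an independent hidden variable $U^\kappa$ with density $\cos^2(\pi u/2)$ on $[-1,1]$. An edge $ij$ in cell $\kappa$ has conditional label mean
$$\epsilon\theta_\kappa+a(U_i^\kappa+U_j^\kappa).$$
The hypothesis $\theta$ has correlation $\epsilon$ with $Y$.

From now on, fix the visible parts of the test pair and let $\kappa$ be its cell. Write $U^\kappa,U'^\kappa$ for the corresponding hidden variables of the two test objects. Then
$$\mathbb E[\hat YY]=\epsilon\,\mathbb E[\hat Y\theta_\kappa]+a\,\mathbb E[\hat YU^\kappa]+a\,\mathbb E[\hat YU'^\kappa].\tag{8}$$
A training edge lies in $\kappa$ with probability at most $2/(q^2Q)$. A warm edge lies in $\kappa$ with probability $1/(qQ)$.

*The last two terms of (8).* Condition on $\theta$, on all visible parts, and on all hidden variables other than $U^\kappa$. Among the observed labels, $U^\kappa$ affects only the warm edges at $X$ that lie in $\kappa$. Let $J$ be their number.

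By (I5), replacing $U^\kappa$ by 0 changes the conditional mean of $\hat Y$ by at most $2a\sqrt J$. Since $U^\kappa$ is centred and bounded by 1,
$$\mathbb E[\hat YU^\kappa]\le2a\,\mathbb E\sqrt J\le2a\sqrt{s/(qQ)}.$$
The same holds for $U'^\kappa$. The two terms therefore total at most
$$4a^2\sqrt{\frac s{qQ}}\le1600\,\epsilon^2\sqrt{\frac{sk^2}{q^2Q}}\le1600\,\epsilon^2\sqrt{\frac{2m_s}b}<\frac\epsilon4.$$

*The first term of (8).* We use Assouad's method. Condition on all visible parts and on the signs of the other cells. For $t\in\{-1,0,1\}$, let $P_t$ be the law of the observed labels when $\theta_\kappa=t$.

Let $A$ be the number of vertices of $S$ whose colour occurs in $\kappa$. Let $B$ be the number of observed edges $e$ in $\kappa$ with $|e\cap S|\ne1$. Since $e(G-S)+\binom{|S|}2\le m_s$ and $sq\le m_s$,
$$\mathbb EA\le\frac{2k}q,\qquad\mathbb EB\le\frac{2m_s}{q^2Q}+\frac{2s}{qQ}\le\frac{8m_s}b.$$

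Put $\tilde U_i=U_i^\kappa+t\epsilon/a$ at the vertices counted by $A$, and $\tilde U_i=U_i^\kappa$ elsewhere. Under $P_t$, an edge $e=ij$ in $\kappa$ has conditional label mean
$$a(\tilde U_i+\tilde U_j)+t\epsilon\,(1-|e\cap S|).$$
To pass from $P_t$ to $P_0$, first remove the last term and then undo the shifts. All label means involved lie in $[-\frac12,\frac12]$. By (I5) and (I6),
$$\mathrm{TV}(P_t,P_0)\le\epsilon\sqrt B+\frac{\pi\epsilon}{2a}\sqrt A.$$
Consequently,
$$\mathbb E[\hat Y\theta_\kappa]\le\mathbb E\,\mathrm{TV}(P_1,P_{-1})\le2\Big(\sqrt8\cdot10^{-4}+\frac{\pi\sqrt2}{40}\Big)<\frac14.$$

Thus (8) is at most $\epsilon/2$. By (7), the regret is at least $\epsilon/4$. ∎

### B.3 Proof of Theorem 3

(a) Let $b=\lfloor\log_2N\rfloor$ and $\epsilon=\frac18\min\{1,\sqrt{b/n}\}$. Draw $\theta\in\{-1,1\}^b$ uniformly. Each object has a uniform visible colour $\gamma\in[b]$ and a hidden sign $U$ with mean $\epsilon\theta_\gamma$. The conditional label mean of $ij$ is $(U_i+U_j)/2$.

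Let $R$ consist of the functions $r_\theta=\theta_{\min(\gamma,\gamma')}$. The correlation of $r_\theta$ with $Y$ is $\frac\epsilon2\mathbb E[1+\theta_\gamma\theta_{\gamma'}]\ge\frac\epsilon2$.

Reveal the hidden signs of the training vertices to the learner. On average $n/b$ of them have the colour $\gamma$ of a given test object, so (I5) gives $\mathbb E[\hat Y\theta_\gamma]\le2\epsilon\sqrt{n/b}\le\frac14$. As there are no warm edges,
$$\mathbb E[\hat YY]=\frac\epsilon2\,\mathbb E[\hat Y(\theta_\gamma+\theta_{\gamma'})]\le\frac\epsilon4.$$
By (7), the regret is at least $\epsilon/8$.

(b) Let $\alpha^2$ be the minimum in the statement, and draw $K\in[N]$ uniformly. Each object has a uniform visible vector $O\in\{-1,1\}^N$ and a hidden sign $U$ with mean $\alpha O(K)$. The labels are $Y_{ij}=U_iU_j$, and the hypotheses are $r_k=O(k)O'(k)$ for $k\in[N]$. The hypothesis $r_K$ has correlation $\alpha^2$ with $Y$.

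Reveal the hidden signs of the training vertices. Number the first test object $0$ and its warm neighbours $1,\dots,s$. The learner sees $\sigma_j=U_0U_j$ for $0\le j\le s$.

Let $P_0$ be the law under which all visible and hidden signs are independent and uniform. Given $K=k$, the density with respect to $P_0$ is the product of $1+\alpha UO(k)$ over all objects. Under $P_0$, the hidden signs of the two test objects are independent of the observations. Integrating them out gives
$$\mathbb E[\hat YY]=\mathbb E_0\Big[\hat Y\cdot\frac1N\sum_kW_kA_kA_k'\Big],$$
where
$$W_k=\prod_{i\in V}\big(1+\alpha U_iO_i(k)\big),\qquad A_k=\sum_{\substack{J\subseteq\{0,\dots,s\}\\|J|\text{ odd}}}\alpha^{|J|}\prod_{j\in J}\sigma_jO_j(k),$$
and $A_k'$ is the analogue of $A_k$ for the second test object.

Under $P_0$, given all hidden signs, the products $W_kA_kA_k'$ are independent and centred, and the three factors of each are independent. Moreover,
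$$\mathbb E_0W_k^2=(1+\alpha^2)^n,\qquad\mathbb E_0A_k^2\le(1+\alpha^2)^{s+1}-1\le(s+1)\alpha^2(1+\alpha^2)^s.$$
By the Cauchy–Schwarz inequality and the choice of $\alpha$,
$$\mathbb E[\hat YY]\le\alpha^2\,\frac{s+1}{\sqrt N}\,e^{\alpha^2(n+2s)/2}\le\frac{\alpha^2}2.$$
By (7), the regret is at least $\alpha^2/4$. ∎

## C Classical Inequalities

In (I1) and (I2), $F$ is a function of independent coordinates $\omega=(\omega_k)$, and $q\ge2$.

**(I1)** (Talagrand 1995, convex distance inequality.) Suppose that for each $\omega$ there are weights $c_k(\omega)\ge0$ with $\sum_kc_k(\omega)^2\le\sigma^2$ such that $F(\omega)-F(\omega')\le\sum_kc_k(\omega)\mathbf 1[\omega_k\ne\omega_k']$ for all $\omega'$. Then $P[|F-\operatorname{med}F|\ge u]\le4e^{-u^2/(4\sigma^2)}$. In particular, $\|F-\mathbb EF\|_{L_q}\le C\sigma\sqrt q$.

**(I2)** (Boucheron et al. 2005, Theorem 2.) Let $F^{(k)}$ be $F$ with $\omega_k$ resampled, and define the variance proxy $\Sigma^2=\sum_k\mathbb E[(F-F^{(k)})^2\mid\omega]$. Then $\|F-\mathbb EF\|_{L_q}\le C\sqrt q\,\|\Sigma\|_{L_q}$.

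**(I3)** Suppose each of the $N\ge2$ coordinates of $\zeta$ is a centred sum of $k$ independent $[0,1]$-valued variables. Then $\mathbb E\|\zeta\|_\infty^2\le\frac k2(1+\log2N)\le2k\log N$. This follows by integrating Hoeffding's inequality with a union bound.

**(I4)** If $p'\propto pe^{-f}$ and $\max f-\min f\le u$, then $e^{-u}p\le p'\le e^up$. Hence $e^{-u}\operatorname{Var}_ph\le\operatorname{Var}_{p'}h\le e^u\operatorname{Var}_ph$ for every $h$.

**(I5)** Two laws of independent signs, with mean vectors $y,y'$ having entries in $[-\frac12,\frac12]$, are at total variation distance at most $\|y-y'\|_2$. This follows from $\mathrm{KL}\le\frac43\|y-y'\|_2^2$ and Pinsker's inequality.

**(I6)** Shifting each of $A$ independent variables with density $f(u)=\cos^2(\pi u/2)\mathbf 1[|u|\le1]$ by $h$ changes their joint law by at most $\frac\pi2|h|\sqrt A$ in total variation. Indeed,
$$\int\big(\sqrt{f(u)}-\sqrt{f(u-h)}\big)^2du\le h^2\int\big((\sqrt f)'\big)^2du=\frac{\pi^2h^2}4.$$
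This squared Hellinger distance is subadditive over products, and its square root bounds total variation.
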